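# Instant-Runoff Voting Is Nearly Optimal Against Coalitional Manipulation: Anonymous, Neutral and Majoritarian Rules with Three Candidates in Large Impartial Cultures

Claude

*Autonomous unpublished manuscript*

## Abstract

With three candidates, under Impartial Culture and in the limit of large electorates, Instant-Runoff Voting (IRV) is coalitionally manipulable with probability 16.887%. A recently discovered rule lowers this rate to 16.884%, which raises the question of how much further one can go. We prove that, in the same setting, every anonymous, neutral and majoritarian rule has a rate above 16.8%. Here, majoritarian means that a majority who know the other ballots can elect any candidate. Hence no rule in this class, which includes Plurality, Borda and the usual Condorcet rules, improves on IRV by even a tenth of a percentage point. To our knowledge, the best previous lower bound was the probability of the Condorcet paradox, 8.77%. The proof shows that immunity gained on profiles without a Super Condorcet Winner must be paid for, almost exactly, on profiles that have one.

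## 1 Introduction

### 1.1 Motivation

A profile is *coalitionally manipulable* (CM) if some voters can obtain a winner they all prefer by changing their ballots. No non-trivial rule avoids such profiles [8, 16], so rules are compared through their *CM rate*, the probability of meeting one.

IRV performs unusually well by this measure. Durand [1] traced this to the *Super Condorcet Winner* (SCW), a candidate with an above-average Plurality score in every subset of at least two candidates that contains it. When an SCW exists, IRV elects it and no coalition can manipulate. In the Perturbed Culture, this drives the limit CM rate of IRV to 0 for every concentration $\theta>0$.

Only the critical value $\theta=0$, the Impartial Culture, leaves room for a better rule. With three candidates, the limit CM rate of IRV in this model is [12, 14]
$$
\rho_{\mathrm{IRV}}=\frac{3}{4\pi}\arccos\frac13-\frac18=0.168869\ldots
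$$
De Panafieu, Durand and Perarnau [14] asked whether any anonymous and neutral rule does better. Karabekyan and Karpov [10] found one, with a rate of $0.168835\ldots$

This tiny improvement has two possible explanations: either much better rules remain to be found, or IRV is already close to an absolute limit. Comparing particular rules cannot settle the matter.

### 1.2 Contributions

We prove that, with three candidates under Impartial Culture, every anonymous, neutral and majoritarian rule $f$ satisfies
$$
\liminf_{n\to\infty}\rho(f,n)\;>\;\rho_{\mathrm{IRV}}-0.00084\;>\;0.168,
$$
where $\rho(f,n)$ is its CM rate with $n$ voters (Theorem 8). The best limit rate in this class therefore lies between 16.80% and 16.89%. The rule may depend on $n$ arbitrarily, and need not be homogeneous, monotonic or computable.

We first describe the non-manipulable profiles of an arbitrary rule by a function of two real variables with no negative triangle. We then show that this constraint forces a balance between gains and losses relative to IRV, through the inequality behind the friendship paradox. The numerical part uses only a few tabulated values and elementary Gaussian integrals.

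### 1.3 Related Work

Kim and Roush [11] initiated the study of limit CM rates under Impartial Culture. The rate of IRV was obtained by Lepelley and Valognes [12] for three candidates, and by de Panafieu, Durand and Perarnau [14] for any number of candidates.

Durand [2] posed the problem of finding a least manipulable rule in the majoritarian class, and Durand, Mathieu and Noirie [3] studied its connection with Condorcet consistency. In this class, a profile with a majority cycle is always CM. This gives Guilbaud's number [9], about 8.77%, as a lower bound, and we know of no better one. Quantitative Gibbard–Satterthwaite theorems [6, 13] cover more general rules, but they concern a single manipulator and do not aim at sharp constants.

The closest work is that of Karabekyan and Karpov [10]. Their three-candidate rules are built from pairwise scores that sum to zero around a majority cycle. Our triangle condition is a necessary counterpart of that identity, valid for every rule in the class. The idea of protecting winners through an acyclic relation also underlies Munsterhjelm's *resistant set* [7]. Our averaging step is a standard form of Feld's friendship paradox [5].

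### 1.4 Limitations

The result is asymptotic in the number of voters and concerns three candidates. The proof uses all three axioms, so it does not cover non-majoritarian rules such as Veto. We confine the optimum to a short interval, but we do not determine its exact value.

### 1.5 Roadmap

Section 2 sets up the model. Section 3 associates a threshold function with a rule, and Section 4 proves its balance property. Section 5 compares gains and losses relative to IRV. Section 6 bounds the remaining error and states the theorem. Section 7 discusses future work.

## 2 Definitions and Notations

### 2.1 Profiles and Voting Rules

The candidates are $1,2,3$, and $ijk$ denotes the ranking $i\succ j\succ k$. A *profile* $P$ gives the number $P(p)$ of voters with each ranking $p$.

An *anonymous rule* $f$ maps profiles to candidates. It may be undefined on a set of tied profiles, whose probability under Impartial Culture must tend to 0.

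- The rule is *neutral* if relabeling the candidates preserves its domain and relabels the winner accordingly.
- It is *majoritarian* if, for any candidate $i$ and any ballots cast by fewer than half of the voters, the other voters can cast ballots that elect $i$. This is the informed majority coalition criterion of [2, 3].

Plurality, IRV and all Condorcet-consistent rules are majoritarian. So is Borda, since a majority can cancel each opposing ballot with its reverse and still have a voter left.

### 2.2 Coalitional Manipulability

A profile $P$ with $f(P)=i$ is *CM* if there is a profile $Q$ with the same number of voters such that $f(Q)=j\neq i$ and
$$
Q(p)\ge P(p)\quad\text{for every ranking } p \text{ that places } i \text{ above } j .
$$
A profile on which $f$ is defined and which is not CM is called *immune*.

Under *Impartial Culture*, the $n$ rankings are independent and uniform. We write $\rho(f,n)$ for the probability that the profile is CM. Breaking the ties of $f$ can only create more CM profiles, so our lower bound holds for any tie-breaking method.

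### 2.3 Gaussian Limit

We represent $P$ by the vector $x_p=\sqrt{6/n}\,(P(p)-n/6)$. By the central limit theorem, its law converges to the standard Gaussian measure $\gamma$ on the hyperplane $X=\{x\in\mathbb R^6:\sum_p x_p=0\}$.

Let $T=x_{123}+x_{132}$ be the centered Plurality score of candidate 1. This candidate is an SCW on the set
$$
S=\{T>0,\;\;T+x_{312}>0,\;\;T+x_{213}>0\}.
$$
The correlations between these three linear forms are $1/\sqrt2$, $1/\sqrt2$ and $1/3$. The Gaussian orthant formula gives $1-3\gamma(S)=\rho_{\mathrm{IRV}}$.

We write $a^+=\max(a,0)$ and $a^-=\max(-a,0)$.

### 2.4 Auxiliary Functions

Let $\Phi$ be the normal distribution function, and let $\eta(y)=\Phi'(y)/\Phi(-y)$ be its hazard rate. Then $\eta'=\eta\,(\eta-y)$. Sampford [15] proved that $\eta$ is convex and that $0<\eta'<1$ on $\mathbb R$. Define
$$
M(x)=2e^{x^2/12}\,\Phi(-x/\sqrt6)=\frac{\eta(0)}{\eta(x/\sqrt6)},\qquad r=-\frac{M'}{M},
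$$
$$
\omega(x)=e^{-3x^2/4}M(x),\qquad u(x)=\frac{x^2}{4}+\log M(x).
$$
Finally, let $\delta=-\min u$ and $D=u+\delta\ge0$. Thus
$$
e^{\delta}\omega(x)=e^{D(x)-x^2}\ge e^{-x^2}. \tag{1}
$$

**Lemma 1.**

(a) *The functions $M$ and $r$ are positive and decreasing, and $2r(a)\ge0.65-a^+/8$ for all $a$.*

(b) *The minimum of $u$ is attained at a point $x_0\in(0.58,0.59)$, and $e^\delta>1.099$. Moreover, $D(c)\le0.281(c-x_0)^2$ for $0\le c\le x_0$, and $D(c)\le0.277(c-x_0)^2$ for $c\ge x_0$.*

(c) *For $c\le2.8$ and $\tau\ge0$,*
$$
M(c+4\tau)\le\frac{M(c)}{1+0.812\tau},\qquad M(6\tau)\ge\frac{e^{-\delta}}{(1+0.812\tau)^2}.
$$

(d) *We have $\omega\le1.05$ on $\mathbb R$, $\int_0^\infty\omega<0.851$, and $\int_0^\infty a\,\omega(a)\,da=1/2$.*

*Proof.* Write $y=x/\sqrt6$. We use $\Phi(-0.24)\approx0.40517$ and the following rounded values.

| $y$ | $0$ | $0.238$ | $0.24$ | $1$ | $2.8/\sqrt6$ | $2$ |
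|---|---|---|---|---|---|---|
| $\eta(y)$ | 0.79788 | 0.9553 | 0.9567 | 1.52514 | 1.6409 | 2.37322 |

(a) The function $r(x)=(\eta(y)-y)/\sqrt6$ is positive, decreasing and convex. It satisfies $r(0)>0.325$ and $r'(0)=(2/\pi-1)/6>-1/16$.

(b) We have $u'(x)=(4y-\eta(y))/\sqrt6$, and $u''(x)=(4-\eta'(y))/6$ is positive and decreasing. The table places the zero of $u'$ at some $y_0\in(0.238,0.24)$. Also,
$$
\delta\ge-2(0.24)^2-\log\bigl(2\Phi(-0.24)\bigr)>0.095 .
$$
Since $\eta'(0)=2/\pi$ and $\eta'(y_0)=12y_0^2$, we get $u''(0)<0.562$ and $u''(x_0)<0.554$. Taylor's formula gives the bounds on $D$.

(c) The function $1/M$ is convex, so $M(c+4\tau)\le M(c)/(1+4r(c)\tau)$. The first inequality follows from $r(c)\ge r(2.8)>0.203$.

For the second, bound $\eta$ by its chords on $[0,1]$ and $[1,2]$, and use $\eta'<1$ beyond 2. This gives
$$
1/M(6\tau)\le\max\{1+2.24\tau,\;\;0.85+2.604\tau,\;\;0.47+3.07\tau\}.
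$$
Subtracting any of these three affine functions from $1.099(1+0.812\tau)^2$ leaves a quadratic with negative discriminant, which is therefore positive.

(d) We have $\omega(a)=2e^{-2a^2/3}\Phi(-a/\sqrt6)$. By log-concavity of $\Phi$, this is at most $\exp(-2a^2/3-r(0)a)\le\exp(3r(0)^2/8)<1.05$. Polar coordinates give $\int_0^\infty\omega=\sqrt{3/(2\pi)}\arccos(1/3)<0.851$. The last integral follows by integration by parts. ∎

## 3 From Voting Rules to Threshold Functions

From now on, fix an anonymous, neutral and majoritarian rule $f$.

The basic obstruction is the following. An immune profile with winner $i$ forbids the election of $j$ in every profile that retains its ballots with $i\succ j$. No profile can be forbidden in this way for all three candidates. We express this in the Gaussian limit.

Let $A^n\subset X$ be the finite set of immune profiles with winner 1. Choose a subsequence along which $\rho(f,n)$ tends to its lower limit. By the selection theorem for Kuratowski convergence [4], we may also assume that $A^n$ converges to a closed set $A$. This means that each point of $A$ is a limit of points $x^n\in A^n$, and that $A$ contains all cluster points of such sequences.

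A compact set disjoint from $A$ has an open neighborhood that is disjoint from $A^n$ for large $n$. The central limit theorem and the inner regularity of $\gamma$ then show that the probability of $A^n$ is at most $\gamma(A)+o(1)$. By neutrality,
$$
\liminf_{n\to\infty}\rho(f,n)\ \ge\ 1-3\gamma(A). \tag{2}
$$

Neutrality also makes $A$ invariant under the exchange of candidates 2 and 3. Since $f$ is majoritarian, an immune winner loses no pairwise contest, so
$$
T+x_{312}\ge0\quad\text{and}\quad T+x_{213}\ge0\qquad\text{on }A. \tag{3}
$$

Define the *threshold function* of $f$ by
$$
h(a,c)=\inf\{t:\ \exists x\in A,\ \ x_{123}\le a,\ \ x_{132}\le t-a,\ \ x_{312}\le c\},
$$
with $\inf\emptyset=+\infty$. It is a Borel function, since its strict sublevel sets are $\sigma$-compact.

**Lemma 2.** *The threshold function has the following properties.*

1. *On $A$, we have $T\ge h(x_{123},x_{312})$ and $T\ge h(x_{132},x_{213})$.*
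2. *We have $h(a,c)\ge-c$, and $h(a,c)-a$ is nonincreasing in each variable.*
3. *For all real $a,b,c$, not necessarily distinct,*
$$
h(a,c)+h(c,b)+h(b,a)\ge0. \tag{4}
$$

*Proof.* The first two properties follow from the definition, the symmetry of $A$, and (3).

Suppose that (4) fails. Choose $t_1>h(a,c)$, $t_2>h(b,a)$ and $t_3>h(c,b)$ with negative sum. Define $y\in\mathbb R^6$ by
$$
y_{123}=a,\quad y_{231}=b,\quad y_{312}=c,\qquad y_{132}=t_1-a,\quad y_{213}=t_2-b,\quad y_{321}=t_3-c .
$$
Read the candidates modulo 3. By the definition of $h$ and cyclic relabeling, for each $i$ there is a limit $x^i$ of immune profiles with winner $i$ such that $x^i\le y$ on the rankings with $i\succ i+1$.

The coordinates of $y$ have a negative sum. Hence, for some $\varepsilon>0$, the open set $\{z\in X: z_p>y_p+\varepsilon\text{ for all }p\}$ is nonempty. It has positive Gaussian measure, so for large $n$ it contains a profile $Q$ on which $f$ is defined.

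Write $f(Q)=i+1$. For large $n$, the immune profile approximating $x^i$ is bounded above by $Q$ on all rankings with $i\succ i+1$. It is therefore CM, a contradiction. ∎

## 4 A Balance Property

Taking $a=b=c$ in (4) gives $h(c,c)\ge0$. By monotonicity, $h$ is nonnegative whenever its first argument is the larger one. For $a<c$, define
$$
g(a,c)=h(a,c)^-,\qquad \ell(a,c)=h(c,a),\qquad s(a,c)=\ell(a,c)-g(a,c).
$$
Informally, $g$ measures how far below the average Plurality score an immune winner may be, which is a gain over IRV. The quantity $\ell$ measures how far above the average the winner must be when the two arguments are exchanged, which is a loss.

Lemma 2 gives
$$
g(a,c)\le\min(c-a,\;c^+),\qquad \ell(a,c)\ge a^-, \tag{5}
$$
$$
g(a,c)-\ell(a,c)\le h(c,c)\le\ell(a,c). \tag{6}
$$
Indeed, $g\le c-a$ follows from $h(a,c)-a\ge h(c,c)-c$, and the first inequality of (6) follows from (4) with $b=c$.

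A single pair may have $g>\ell$. We will show that other pairs then compensate. Fix $\tau>0$. Call the pair $\{a,c\}$ a *$\tau$-deficit* if $s(a,c)<-\tau$, and a *$\tau$-surplus* if $s(a,c)>\tau$.

**Lemma 3.** *If two of the pairs formed by three distinct real numbers are $\tau$-deficits, then the third is a $\tau$-surplus.*

*Proof.* Let the numbers be $a<b<c$. By (4),
$$
g(a,c)\le\ell(a,b)+\ell(b,c). \tag{7}
$$
If both $g(a,b)$ and $g(b,c)$ are positive, the opposite triangle gives $g(a,b)+g(b,c)\le\ell(a,c)$. Adding this to (7) shows that the three values of $s$ have a nonnegative sum, and the claim follows.

Otherwise, $g$ vanishes on $\{a,b\}$ or on $\{b,c\}$. That pair is not a deficit, so it is the third pair, and $\{a,c\}$ is a deficit. In the first case, (7) and the monotonicity of $h$ give
$$
s(a,b)=\ell(a,b)\ge g(a,c)-\ell(b,c)\ge g(a,c)-\ell(a,c)>\tau .
$$
In the second case, (6) gives $s(b,c)=\ell(b,c)\ge h(c,c)\ge g(a,c)-\ell(a,c)>\tau$. ∎

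**Lemma 4.** *For every nonnegative integrable function $\lambda$ on $\mathbb R$,*
$$
\iint_{a<c}\lambda(a)\lambda(c)\left(\mathbf 1_{s(a,c)<-\tau}-\mathbf 1_{s(a,c)>\tau}\right)da\,dc\ \le\ 0 .
$$

*Proof.* Regard $\lambda$ as a measure. Let $d(x)$ and $d'(x)$ be the measures of the sets of points that form, respectively, a deficit and a surplus with $x$.

If $\{x,y\}$ is a deficit, Lemma 3 gives $d'(x)\ge d(y)$. Average this over the deficit partners $y$ of $x$, and integrate over $x$. Since $d$ is positive at both ends of almost every deficit pair, we obtain
$$
\int d'\,d\lambda\ \ge\iint_{\text{deficits}}\frac{d(y)}{d(x)}\,d\lambda\,d\lambda
=\iint_{\text{deficits}}\frac12\left(\frac{d(y)}{d(x)}+\frac{d(x)}{d(y)}\right)d\lambda\,d\lambda\ \ge\int d\,d\lambda .
$$
The double integrals are over ordered pairs. This is the claim. ∎

## 5 Comparison with IRV

### 5.1 Gains and Losses

We now compare $\gamma(A\setminus S)$ with $\gamma(S\setminus A)$. By symmetry, we restrict attention to $x_{123}>x_{132}$ and double the result.

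Let $K=3/(2\pi^{3/2})<0.2694$. The density of $(x_{123},x_{312},T)$ at $(a,c,t)$ is $\frac K6\,p(a,c,t)$, where
$$
p(a,c,t)=2\exp\left(-\frac{a^2+(t-a)^2+c^2}{2}-\frac{(t+c)^2}{6}\right).
$$
Given this triple, $x_{213}$ is normal with mean $-(t+c)/3$ and variance $2/3$. The same statements hold after exchanging candidates 2 and 3.

**Gains.** Up to a null set, a point of $A\setminus S$ has $T=-t<0$. Put $a=x_{123}$ and $c=x_{312}$. Lemma 2 forces $a<c$ and $t\le g(a,c)$. The restriction $x_{123}>x_{132}$ gives $t>2a^-$, and (3) gives $x_{213}\ge t$. The corresponding weight is
$$
G(a,c,t)=p(a,c,-t)\,\Phi\!\left(-\frac{c+2t}{\sqrt6}\right)=e^{-a^2-at-t^2-3c^2/4}\,M(c+2t).
$$

**Losses.** Let $a<c$ and $a^-<t<\ell(a,c)$. By Lemma 2, the following points belong to $S\setminus A$:

- for $t<2c$, those with $(x_{123},x_{312},T)=(c,a,t)$ and $x_{213}>-t$;
- for $t>2c$, those with $(x_{132},x_{213},T)=(c,a,t)$ and $x_{312}>x_{123}=t-c$.

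Both families satisfy $x_{123}>x_{132}$. They are disjoint, because $x_{312}<x_{123}$ in the first. Their weight is
$$
L(a,c,t)=
\begin{cases}
p(c,a,t)\,\Phi\!\left(\dfrac{2t-a}{\sqrt6}\right)=e^{-c^2+ct-t^2-3a^2/4}\,M(a-2t), & t<2c,\\[8pt]
p(c,a,t)\,\Phi\!\left(-\dfrac{4t+a-3c}{\sqrt6}\right), & t\ge2c .
\end{cases}
$$

In what follows, an integral is zero when its upper limit is below its lower limit. We have shown that
$$
3\gamma(A)-3\gamma(S)\le K\iint_{a<c}N(a,c)\,da\,dc,\qquad
N(a,c)=\int_{2a^-}^{g(a,c)}G\,dt-\int_{a^-}^{\ell(a,c)}L\,dt. \tag{8}
$$

### 5.2 Product Weights

Lemma 4 applies to product weights, so we place such weights between $G$ and $L$. For $\tau>0$, let $\lambda_\tau$ vanish outside $(-\tau,\,2.8]$, and on this interval set
$$
\lambda_\tau(x)=
\begin{cases}
e^{\delta/2}\,\omega(x), & x\ge2\tau,\\[4pt]
\dfrac{e^{-\delta/2}\,e^{-(x+\tau)^2-3\tau^2}}{1+0.812\tau}, & x<2\tau .
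\end{cases}
$$
For a pair $a<c\le2.8$, write
$$
w_\tau=\lambda_\tau(a)\lambda_\tau(c),\qquad W=e^\delta\omega(a)\omega(c),\qquad t_*=c-a^+/2 .
$$
Thus $w_\tau=0$ when $\tau\le a^-$. Let $\tilde L(t)=\max(L(a,c,t),W)$ for $t\le t_*$, and $\tilde L(t)=L(a,c,t)$ otherwise. The cost of replacing $L$ by $\tilde L$ is at most
$$
R(a,c)=\int_{a^-}^{t_*}(W-L)^+\,dt ,
$$
which does not depend on the voting rule.

**Lemma 5.** *Let $a<c\le2.8$ and $\tau>a^-$.*

(i) *If $t\ge2a^-$, then $G(a,c,t)\le W$.*

(ii) *If $c\ge2\tau$ and $t\ge2\tau$, then $G(a,c,t)\le w_\tau$.*

(iii) *We have $\tilde L\bigl(g(a,c)+\tau\bigr)\ge w_\tau$.*

*Proof.* (i) Since $at+t^2\ge0$, we have $G\le e^{-a^2}\omega(c)$, which is at most $W$ by (1).

(ii) If $a\ge2\tau$, then $w_\tau=W$ and (i) applies. Otherwise, use $a^2+at+t^2\ge(a+\tau)^2+3\tau^2$ and the first inequality of Lemma 1(c).

(iii) Put $t=g(a,c)+\tau$. There are three cases.

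*Case $a\ge2\tau$.* By (5), $t\le c-a+\tau\le t_*$. Hence $\tilde L(t)\ge W=w_\tau$.

*Case $a<2\tau\le c$.* Here
$$
w_\tau\le e^{-a^2-2a\tau-4\tau^2}\,\omega(c)\le W,
$$
so we may assume $t>t_*$. By (5), $t\le c+\tau<2c$. Also $2t\ge a$, so $M(a-2t)\ge e^{(2t-a)^2/12}$. Together with $M(c)\le1$, this gives
$$
\log\frac{L}{w_\tau}\ \ge\ -\frac{c^2}{4}+\frac{a^2}{3}+t\left(c-\frac a3-\frac{2t}3\right)+2a\tau+4\tau^2 .
$$
The right-hand side decreases for $t\ge t_*$, because its derivative at $t_*$ is $-(c-|a|)/3<0$ and it is concave. At $t=c+\tau$ it equals
$$
\frac{(c-2a-2\tau)^2}{12}+a\tau+3\tau^2>0 .
$$

*Case $c<2\tau$.* Put $v=t-c$ and $q=t+a$. By (5), $0<q\le c+\tau$. If $c\ge0$, then $-\tau<v\le\tau$. If $c<0$, then $g=0$ and $v=\tau-c<2\tau$. In both situations,
$$
|v|\le2\tau,\qquad v\ge-t,\qquad 3v+q\le6\tau .
$$
Since $v\ge-t$, the second formula for $L$ is a lower bound on both branches. Therefore
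$$
L\ \ge\ 2e^{-E}\,\Phi(-\sqrt6\,\tau)=e^{-E-3\tau^2}M(6\tau),\qquad E=\frac{a^2+c^2+v^2}{2}+\frac{q^2}{6}.
$$
For $x>-\tau$ we have $x^2\le\tau^2+(x+\tau)^2$. Hence $E\le3\tau^2+(a+\tau)^2+(c+\tau)^2$. The second inequality of Lemma 1(c) now gives $L\ge w_\tau$. ∎

**Lemma 6.** *We have*
$$
\iint_{a<c\le2.8}N\ \le\ \iint_{a<c\le2.8}R .
$$

*Proof.* Fix a pair and abbreviate $\alpha=a^-$. We first show that
$$
N\le R+\int_0^\infty w_\tau\left(\mathbf 1_{s<-\tau}-\mathbf 1_{s>\tau}\right)d\tau. \tag{9}
$$
Replace $L$ by $\tilde L$ in $N$, at a cost of at most $R$.

For $\alpha<t<\min(g-\alpha,\ell)$, match the loss at $t$ with the gain at $t+\alpha$. By (5), these values satisfy $t\le t_*$. Lemma 5(i) gives $G(a,c,t+\alpha)\le W\le\tilde L(t)$, so the matched terms have a nonpositive total.

Unmatched gains exist only if $s<-\alpha$. They occur at $t=\ell+\tau$ with $\alpha<\tau<-s$. By (6), $\ell\ge-s>\tau$, so $c\ge g>t>2\tau$. By Lemma 5(ii), each such gain has weight at most $w_\tau$.

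If $s>\alpha$, the losses at $t=g+\tau$ with $\alpha<\tau<s$ are unmatched. By Lemma 5(iii), each has weight at least $w_\tau$. Discarding any other losses proves (9).

Now integrate (9) over the pairs. The function $w_\tau$ is integrable in $(a,c,\tau)$, so we may integrate over $\tau$ last. For each $\tau$, Lemma 4 with $\lambda=\lambda_\tau$ shows that the second term contributes a nonpositive amount. ∎

## 6 The Lower Bound

It remains to estimate quantities that no longer involve the rule.

**Lemma 7.** *We have*
$$
\iint_{a<c,\ c>2.8}N\ +\iint_{a<c\le2.8}R\ <\ 0.0031 .
$$

*Proof.* We split the integral according to the value of $c$. Note that $R=0$ for $c\le0$.

*The range $c>2.8$.* We discard the losses and count every possible gain. Since
$$
\int_{-t/2}^\infty e^{-a^2-at-t^2}\,da=\frac{\sqrt\pi}{2}\,e^{-3t^2/4},
$$
this range contributes at most
$$
\frac{\pi}{2\sqrt3}\,M(2.8)\int_{2.8}^\infty e^{-3c^2/4}\,dc\ <\ 0.907\times0.487\times0.00062\ <\ 0.00028 .
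$$

*A bound for $0<c\le2.8$.* Write $D=D(c)$. By (1), $W=e^{D-c^2}\omega(a)$. For $0<t\le t_*$, Lemma 1(a) gives
$$
\log\frac LW=-D+ct-t^2+\log\frac{M(a-2t)}{M(a)}\ \ge\ F(t):=-D+t\left(c+0.65-\frac{a^+}{8}-t\right). \tag{10}
$$
For given $c$ and $t$, the variable $a$ ranges within $(-t,c)$.

*The range $0<c\le x_0$.* Here $F(t)\ge-D+0.65t$ and $D<0.098$, so $W<1.17$. Hence $(W-L)^+\le1.17\,(D-0.65t)^+$. Integrating over $a$ and $t$, and using Lemma 1(b), this range contributes at most
$$
1.17\int_0^{x_0}\left(\frac{cD^2}{1.3}+\frac{D^3}{2.535}\right)dc
\ \le\ 1.17\left(\frac{0.281^2\,x_0^6}{1.3\times30}+\frac{0.281^3\,x_0^7}{2.535\times7}\right)<0.00014 .
$$

*The range $x_0<c\le2.8$.* Put $z=c-x_0\le2.22$ and $\kappa=1.23+0.75z$. Then $D\le0.277z^2<1.37$ and $c\le\kappa$. We have
$$
F(z/4)\ge-0.277z^2+\frac z4\,(1.15+0.625z)\ge0 .
$$
Moreover, $F(t_*)+D=(c-a^+/2)(0.65+3a^+/8)$ is concave in $a^+\in[0,c]$, so
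$$
F(t_*)\ge-0.277z^2+\min\left(0.65c,\ \ 0.325c+0.1875c^2\right)\ge0 .
$$
Since $F$ is concave, $W-L$ can be positive only for $t\le z/4$. There, $F(t)\ge-D+(\kappa-a^+/8)t$, and thus
$$
(W-L)^+\le e^{-c^2}\,\omega(a)\left(e^D-e^{(\kappa-a^+/8)t}\right)^+ .
$$

Let $\Psi(D)=\int_0^D(e^D-e^x)\,dx=De^D-e^D+1$. For $0\le a<c$, we have $1/(\kappa-a/8)\le1/\kappa+a/(7\kappa^2)$. By Lemma 1(d), these values of $a$ contribute at most
$$
e^{-c^2}\,\frac{\Psi(D)}{\kappa}\left(0.851+\frac1{14\kappa}\right)\ \le\ 0.91\,e^{-c^2}\,\frac{\Psi(D)}{\kappa}.
$$
The values $-t<a<0$ contribute at most
$$
1.05\,e^{-c^2}\int_0^{D/\kappa}t\,(e^D-e^{\kappa t})\,dt\ \le\ 1.05\,\frac{D}{2\kappa}\,e^{-c^2}\,\frac{\Psi(D)}{\kappa}\ \le\ 0.112\,z\,e^{-c^2}\,\frac{\Psi(D)}{\kappa}.
$$

We bound the sum of these two terms using
$$
\frac{z\,(0.91+0.112z)}{\kappa}\le0.2+0.326z,\qquad
\Psi(D)\le\frac{D^2}{2}+\frac{D^3}{3}+0.19D^4 .
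$$
The first inequality reduces to a quadratic with negative discriminant. For the second, the series $\Psi(D)=\sum_{j\ge2}(j-1)D^j/j!$ has positive coefficients, so it suffices to check it at $D=1.37$.

Since $c\ge z+0.58$, this range contributes at most
$$
\int_0^\infty e^{-(z+0.58)^2}\left(0.0384z^3+0.0071z^5+0.00112z^7\right)(0.2+0.326z)\,dz. \tag{11}
$$
The moments $I_j=\int_0^\infty z^je^{-(z+0.58)^2}dz$ satisfy
$$
I_0=\tfrac{\sqrt\pi}{2}\operatorname{erfc}(0.58)\approx0.365194,\qquad
I_1=\tfrac12e^{-0.58^2}-0.58\,I_0,\qquad
I_{j+1}=\tfrac j2\,I_{j-1}-0.58\,I_j .
$$
This gives the following upper bounds.

| $j$ | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|
| $I_j\le$ | 0.0884 | 0.0963 | 0.1210 | 0.1705 | 0.264 | 0.444 |

Hence (11) is less than $0.00268$. The three ranges add up to less than $0.00028+0.00014+0.00268=0.0031$. ∎

By (8) and Lemmas 6 and 7,
$$
3\gamma(A)-3\gamma(S)<0.2694\times0.0031<0.00084 .
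$$
Combining this with (2) and $1-3\gamma(S)=\rho_{\mathrm{IRV}}$ proves our main result.

**Theorem 8.** *Let $f$ be an anonymous, neutral and majoritarian voting rule on three candidates, possibly undefined on a set of ties whose probability tends to 0. Under Impartial Culture,*
$$
\liminf_{n\to\infty}\rho(f,n)\;>\;\frac{3}{4\pi}\arccos\frac13-\frac18-0.00084\;>\;0.168 .
$$

In relative terms, no such rule removes even one in two hundred of the manipulable elections of IRV. The conclusion extends to the whole Perturbed Culture family, since for $\theta>0$ the limit CM rate of IRV is 0 [1].

**Corollary 9.** *With three candidates and any fixed concentration $\theta\in[0,1]$, the limit CM rate of IRV exceeds the lower limit CM rate of any rule as in Theorem 8 by less than $0.00084$.*

## 7 Future Work

With three candidates, the exact optimum remains unknown. Lemma 2 turns lower bounds into a Gaussian optimization problem over functions without negative triangles. It would be interesting to know whether the optimum is attained in the family of rules introduced in [10].

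Another direction is to remove the majoritarian assumption. Condition (3) would then be replaced by weaker constraints, which arise when two candidates forbid each other's election. Neutrality seems harder to remove, because our use of the diagonal values $h(c,c)$ depends on it.

Finally, with four candidates the limit CM rate of IRV is about 34.7%, and the rule proposed in [10] reaches about 34.4%. Deciding whether a much better rule exists will require a balance property for longer cycles.
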